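\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sm}{sm}

\title{Sublinear-Time Sampling Beyond Uniqueness:\\ Optimal Algorithms for Dense Graphs and Expanders at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
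\maketitle

\begin{abstract}
Anari, Jain, Koehler, Pham and Vuong showed that a tree-unique Ising model on $n$ vertices can be sampled in time $\widetilde O(n)$, which on a high-degree graph is less than the time needed to read it. We determine what becomes of this phenomenon beyond the uniqueness threshold, for spin systems with any number of spins on dense graphs and good expanders.

The cost of a sample is $n\chi$, where $\chi$ is the susceptibility of the model and lies between $1$ and $O(n)$. For every $\gamma>0$ we give an algorithm that samples in time $O(n^{1+\gamma}\chi)$ at any temperature, without being told $\chi$. It needs only noisy observations of random edges, and with such access $\Omega(n\chi)$ time is necessary on each individual instance. In particular, sampling and approximate counting for all dense spin systems take time almost linear in the input size. The previous bound for dense Ising models was a polynomial whose degree grows with the inverse temperature. After a small random perturbation of the external field, every dense spin system can be sampled in sublinear time $O(n^{3/2+\gamma})$. The ferromagnetic Ising model on a good expander takes time $O(n^{1+\gamma})$ below, at and above its critical point.

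We also prove, unconditionally and for all large degrees $\Delta$, that just beyond the uniqueness threshold a sampler for the antiferromagnetic Ising model must read $\Omega(n\Delta)$ edges in the worst case.
\end{abstract}

\section{Introduction}

A spin system on $n$ sites with $q$ spins is a probability measure on $[q]^n$ of the form
\begin{equation}\label{eq:mu}
\mu(\sigma)\propto\exp\Big(\sum_{x<y}J_{xy}(\sigma_x,\sigma_y)+\sum_x h_x(\sigma_x)\Big).
\end{equation}
The Ising and Potts models are the basic examples. On a graph of maximum degree $\Delta$ we write $J_{xy}=M/\Delta$ on the edges, for a fixed symmetric $q\times q$ table $M$. This is the scale on which phase transitions occur, and the size $\beta$ of the entries of $M$ is the inverse temperature.

Such a model can take $n\Delta$ numbers to describe, while a sample consists of $n$. Anari, Jain, Koehler, Pham and Vuong \cite{AJKPV} found that, for the Ising model with a constant gap to the tree uniqueness threshold, the smaller number sets the running time. Glauber dynamics mixes in $O(n\log n)$ steps, and a Bernoulli factory performs each step by looking at $O(1)$ random neighbors. Later work has extended and localized this result \cite{LWY,ELS}, still at high temperature. At low temperature the mechanism fails, since Glauber dynamics can be exponentially slow. On general graphs the sampling problem itself becomes intractable \cite{SS}.

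On dense graphs and expanders, however, the Ising model is tractable at every temperature. Koehler, Lee and Risteski \cite{KLR} sample it in time $n^{O(r)}$, where $r$ counts the large eigenvalues of the interaction matrix. For a dense graph $r$ can be of order $\beta^2$. Their algorithm reads the whole input and enumerates a fine grid in $r$ dimensions. This leaves two questions. Must the exponent grow as the temperature falls? And what decides whether a model can be sampled without reading it?

In this work we answer both. The exponent is at most $2+\gamma$ for every $\gamma>0$, at every temperature and for any number of spins. Within that range, the cost is determined by how strongly the model responds to an external field.

\subsection{Our results}

We identify $\sigma$ with its indicator vector in $\R^{nq}$, and $J$ with a symmetric $nq\times nq$ matrix whose diagonal blocks vanish. The exponent in \eqref{eq:mu} is then $\frac12\ip\sigma{J\sigma}+\ip h\sigma$. The field $h$ is arbitrary and is given explicitly. The interactions are accessed as follows.

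\begin{definition}\label{def:model}
A \emph{neighbor oracle of width $\beta$} is specified by a symmetric nonnegative $n\times n$ matrix $P$ with zero diagonal and row sums at most one. A query at $x$ returns, with probability $P_{xy}$, the site $y$ and a random table in $[-\beta,\beta]^{q\times q}$ with mean $J_{xy}/P_{xy}$. With the remaining probability it returns nothing. Different queries use independent randomness.

A system with such an oracle is \emph{$(\beta,\eta)$-mean-field} if $\|J-D\|\le\eta$ in operator norm, for some symmetric $D$ with entries in $[-\beta/n,\beta/n]$. The algorithm is given neither $P$ nor $D$.
\end{definition}

Adjacency arrays, the representation used in \cite{AJKPV}, implement a neighbor oracle in constant time. Every model with $\Delta=\Omega(n)$ is mean-field with $\eta=0$, whatever its graph. Call a $\Delta$-regular graph with adjacency matrix $A_G$ a \emph{$\lambda$-expander} if $\|A_G/\Delta-\one\one^\top/n\|\le\lambda$. A model on such a graph is mean-field with $\eta=O(\lambda)$, even when $\Delta$ is a constant. Bipartite expanders are covered in the same way.

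Write $\|X\|_{\psi_1}=\inf\{s>0:\E e^{|X|/s}\le2\}$. We define the \emph{susceptibility} of $\mu$ by
\[
\chi(\mu)=\max\Big\{1,\ \sup_{|g|=1}\big\|\ip g{\sigma-\E_\mu\sigma}\big\|_{\psi_1}^2\Big\}.
\]
This is a version of the top eigenvalue of the covariance matrix that also accounts for tails. It is always $O(n)$. In the Curie--Weiss model it is of order $1$, $\sqrt n$ and $n$ at high, critical and low temperature, respectively.

\paragraph{Optimal sampling at every temperature.}

\begin{theorem}\label{thm:main}
For all $q,\beta$ and $\gamma>0$ there are $\eta,C>0$ and an algorithm with the following guarantee. Given a $(\beta,\eta)$-mean-field system $\mu$ and $\eps\in(0,1/2)$, it outputs a sample within total variation distance $\eps$ of $\mu$ in expected time
\[
C\eps^{-C}\,n^{1+\gamma}\,\chi(\mu).
\]
The partition function can be estimated within a factor $1\pm\eps$, with probability $3/4$, in expected time $C\eps^{-C}n^{2+\gamma}$.
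\end{theorem}

The algorithm tolerates noise in the tables. In the presence of noise, its running time cannot be improved on any instance, apart from the factor $n^\gamma$. A \emph{coin oracle} is a neighbor oracle in which the rows of $P$ sum to one and, given $y$, the entries of the table are independent with values $\pm\beta$.

\begin{theorem}\label{thm:instance}
For all $q,\beta$ and all sufficiently small $\eta>0$ there is $c>0$ such that the following holds. Let $\mu$ be any $(\beta,\eta/2)$-mean-field system with a coin oracle, such that the entries of $J_{xy}$ are at most $\beta P_{xy}/2$ in absolute value. An algorithm that has total variation error at most $1/40$ on all $(\beta,\eta)$-mean-field systems takes expected time at least $c\,n\,\chi(\mu)$ on $\mu$.
\end{theorem}

\paragraph{A sharp threshold for worst-case sublinear sampling.}
Consider the antiferromagnetic Ising model $\mu(s)\propto\exp(-\frac b\Delta\sum_{xy\in E}s_xs_y)$ on $\{\pm1\}^n$. For fixed $b<1$ and large $\Delta$ it is tree-unique, and \cite{AJKPV} sample it in time $O(n\log n)$. The next theorem concerns exact adjacency arrays and uses no complexity assumption.

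\begin{theorem}\label{thm:threshold}
For every $b>1$ there is $c>0$ such that the following holds whenever $1/c\le\Delta\le n/4$. An algorithm that samples this model within total variation distance $1/10$ on all $n$-vertex graphs of maximum degree at most $\Delta$ must, on some such graph, read at least $c\,n\Delta$ array entries in expectation.
\end{theorem}

Taking $\Delta=\lfloor n/4\rfloor$ shows that the worst-case exponent $2$ for sampling in Theorem~\ref{thm:main} is optimal even without noise.

\paragraph{Sublinear time beyond uniqueness.}
The graphs in Theorem~\ref{thm:threshold} have two finely balanced phases. A little randomness in the field destroys such a balance.

\begin{corollary}\label{cor:smoothed}
In the setting of Theorem~\ref{thm:main}, let $\kappa,\delta\in(0,1)$.
\begin{enumerate}
\item Add independent $N(0,\kappa^2)$ variables to the coordinates of $h$. With probability $1-\delta$, the resulting system is sampled in expected time $C\eps^{-C}n^{3/2+\gamma}/(\kappa\delta)$.
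\item Suppose $J=(A_G/\Delta)\otimes M$ on a $\lambda$-expander with $\lambda\|M\|\le\eta$. Add the same $N(0,\kappa^2I_q)$ vector to the field at every site. With probability $1-\delta$, the resulting system is sampled in expected time $C\eps^{-C}n^{1+\gamma}/(\kappa\delta)$.
\end{enumerate}
\end{corollary}

A symmetry known in advance can also be exploited, and it can even remove the slowdown at a critical point.

\begin{theorem}\label{thm:ferro}
For all $\beta\ge1$ and $\gamma>0$ there are $\lambda,C>0$ such that, on every $\lambda$-expander and for every $b\in[1/2,\beta]$, the ferromagnetic Ising model $\mu(s)\propto\exp(\frac b\Delta\sum_{xy\in E}s_xs_y)$ can be sampled within total variation distance $\eps$ in expected time $C\eps^{-C}n^{1+\gamma}$.
\end{theorem}

For comparison, Glauber dynamics needs order $n^{3/2}$ steps at the critical point of the complete graph \cite{LLP}.

\begin{remark}
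Some restriction on the graph in Theorem~\ref{thm:main} is unavoidable, by the hardness results of \cite{SS}. Our dependence on $1/\eps$ is polynomial, whereas it is logarithmic in \cite{AJKPV}. We do not treat hard constraints. The lower bound for individual instances is specific to noisy access: Theorem~\ref{thm:ferro} shows that it can fail under a promise of exact symmetry.
\end{remark}

\subsection{Techniques}

Following \cite{KLR}, we split $J$ into a matrix of bounded rank $r$ and a remainder of small norm. The remainder defines a rapidly mixing model. The phases of $\mu$ are encoded in the free energy $\Lambda(u)$ of that model, as a function of an $r$-dimensional external field $u$. The difficulty is that $\Lambda$ varies by order $n$ and is needed to accuracy $o(1)$, on a domain containing order $n^{r/2}$ unit cells.

\paragraph{Learning the free energy from few points.}
We prove that $\Lambda$, suitably rescaled, has bounded derivatives of any prescribed order. A spectral bound on the remainder controls the second derivative. For higher derivatives we show that the remainder is a contraction in norms equivalent to $\ell_s$, for large $s$. Consequently $\nabla\Lambda$ can be interpolated from $n^{\gamma}$ points. At each point it is an expectation in the rapidly mixing model, which we sample with a Bernoulli factory as in \cite{AJKPV}.

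\paragraph{The error is a weak external field.}
Because we estimate the gradient of $\Lambda$ and then integrate, the error in $\Lambda$ is a Lipschitz function. With $K$ samples per point its Lipschitz constant is about $K^{-1/2}$. The error may be very large, but it acts on $\mu$ like a field of strength $K^{-1/2}$, so it is harmless once $K$ exceeds $\chi$. The algorithm can certify this from its own estimate. The lower bound is the converse: a field of that strength can be hidden in the interactions, where fewer than $nK$ queries do not detect it.

\paragraph{Choosing a phase without a grid.}
It remains to sample from the exponential of a piecewise polynomial with large coefficients. Its maxima may be degenerate or may form curves and surfaces, so Laplace's method does not apply. We use only that its level sets are semialgebraic. This gives a proposal distribution that loses a polylogarithmic factor on each piece.

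\subsection{Further related work}

The closest work is \cite{KLR}. Besides the splitting, we borrow from it the idea of absorbing a negative definite low-rank interaction by a tilt, which appears in the proof of Lemma~\ref{lem:landscape}. The mixing argument in Proposition~\ref{prop:fast} is that of Bauerschmidt and Bodineau \cite{BB}, and the Bernoulli factory there is the standard Poisson construction; see \cite{LKPR}. Reconstructing a free energy from mean forces and then reweighting is an established practice in computational physics \cite{TV,KT}. The convexity argument for Corollary~\ref{cor:smoothed} is in the spirit of the rounding of first-order transitions by random fields \cite{AW}.

Recent algorithms for graphs of low threshold rank and for mean-field systems include \cite{Narang,HJLWZ}. For dense models, $\log Z$ can be estimated within $\eps n$ in constant time \cite{JKM}, but that accuracy does not determine the weights of the phases. For the zero-field ferromagnetic Ising model on arbitrary graphs, Feng, Guo and Zhang \cite{FGZ} give an $\widetilde O(n^2)$-time sampler. Miao \cite{Miao} gives a near-linear-time sampler for the ferromagnetic Ising model at the tree uniqueness threshold.

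\subsection{Organization}

Section~\ref{sec:split} analyzes the rapidly mixing part of the model. Section~\ref{sec:landscape} relates its free energy to $\mu$ and shows how to learn it. Section~\ref{sec:sampling} proves Theorem~\ref{thm:main}, and Section~\ref{sec:apps} proves Corollary~\ref{cor:smoothed} and Theorem~\ref{thm:ferro}. The lower bounds are in Section~\ref{sec:lower}.

\section{Preliminaries}

\subsection{Notation and model of computation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants $C,c$, and the word ``bounded'', may depend on $q,\beta,\gamma$, but never on $n$, $h$ or $\eps$. We put $\ell=\log(n/\eps)$. We may assume that $\eps$ is below a small constant, and it suffices to achieve error $O(\eps)$.

Running times refer to a real RAM. The unit-cost operations are arithmetic, comparison, $\exp$, $\log$, finding the real roots of a polynomial of bounded degree, drawing a uniform real, and querying the oracle.

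\subsection{Functional inequalities}

If a density $e^{-V}$ on $\R^N$ satisfies $\nabla^2V\succeq aI$, the Bakry--\'Emery criterion \cite{BGL} gives
\begin{equation}\label{eq:BE}
\Ent F\le\frac1{2a}\E\frac{|\nabla F|^2}F,\qquad \operatorname{Var}F\le\frac1a\E|\nabla F|^2 .
\end{equation}
A measure $\nu$ on $[q]^n$ satisfies \emph{approximate tensorization} with constant $C$ if, for all $f>0$,
\[
\Ent_\nu f\le C\sum_x\E_\nu\Ent(f\mid\sigma_{-x}).
\]
This implies the same inequality for variances. It also implies that a Glauber step contracts relative entropy by the factor $1-1/(Cn)$; see \cite{CMT,AJKPV}.

\subsection{Semialgebraic sets and importance resampling}

A set is \emph{semialgebraic of bounded complexity} if it is defined by a first-order formula of bounded length over the ordered field $\R$, with arbitrary real parameters. By the Tarski--Seidenberg theorem \cite{BPR}, each such formula has a quantifier-free equivalent that is valid for all values of the parameters. Hence such sentences can be decided in constant time. Such a subset of $\R$ is a union of boundedly many intervals, possibly degenerate, whose endpoints can be found in constant time.

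\begin{lemma}[Importance resampling]\label{lem:sir}
Let $X_1,\dots,X_N$ be independent with law $Q$, and let $0\le w\le K\,\E_Qw$ with $\E_Qw>0$. Choose one $X_i$ with probability proportional to $w(X_i)$, or arbitrarily if all weights vanish. Its law is within total variation distance $\sqrt{K/N}$ of the measure proportional to $wQ$.
\end{lemma}

\begin{proof}
Normalize $\E_Qw=1$ and let $\bar w=N^{-1}\sum_iw(X_i)$. Given the $X_i$, the probability of choosing a point of a set $S$ differs from $N^{-1}\sum_iw(X_i)\one_S(X_i)$ by at most $|\bar w-1|$. Finally, $\E|\bar w-1|\le\sqrt{K/N}$.
\end{proof}

\section{Splitting off the macroscopic modes}\label{sec:split}

The first step uses standard randomized linear algebra. Its proof is deferred to Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:split}
There are $r,C_0,\eta_0$, depending only on $q$ and $\beta$, with the following property. Given a $(\beta,\eta)$-mean-field system with $\eta\le\eta_0$, one can compute in time $O(n\ell^2)$ vectors $v_1,\dots,v_r\in[-C_0,C_0]^{nq}$ and a diagonal matrix $B$ such that, with probability $1-(\eps/n)^{10}$, we have $\|B\|\le C_0$ and
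\begin{equation}\label{eq:split}
R:=J-\frac1n\sum_{i=1}^rB_{ii}v_iv_i^\top\quad\text{satisfies}\quad\|R\|\le\frac1{20}.
\end{equation}
\end{lemma}

From now on fix any $v_i$ and $B$ with these properties. Define $T=T(\sigma)\in\R^r$ by $T_i=\ip{v_i}\sigma/\sqrt n$, so that $|T|\le C\sqrt n$. For $u\in\R^r$ put
\[
\nu_u(\sigma)\propto\exp\big(\tfrac12\ip\sigma{R\sigma}+\ip h\sigma+\ip uT\big),\qquad
\Lambda(u)=\log\E_{\nu_0}e^{\ip uT},\qquad t(u)=\nabla\Lambda(u)=\E_{\nu_u}T .
\]
Then
\[
\mu(\sigma)=\nu_0(\sigma)e^{\frac12\ip T{BT}}/Z_*,\qquad Z_*:=\E_{\nu_0}e^{\frac12\ip T{BT}} .
\]

We represent $\nu_u$ as a mixture of product measures. Let $A=R+I/10$, so that $I/20\preceq A\preceq3I/20$. Since $|\sigma|^2=n$, replacing $R$ by $A$ does not change $\nu_u$. Let $g=h+\sum_iu_iv_i/\sqrt n$. Draw $\sigma\sim\nu_u$ and then $\varphi\sim N(A\sigma,A)$. Given $\varphi$, the spins are independent with mean $\sm(\varphi+g)$, where $\sm$ applies the softmax function at each site. The marginal density of $\varphi$ is proportional to $e^{-V}$, where
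\begin{equation}\label{eq:V}
V(\varphi)=\tfrac12\ip\varphi{A^{-1}\varphi}-\sum_x\log\sum_{a\in[q]}e^{\varphi_x(a)+g_x(a)} .
\end{equation}
The Jacobian of $\sm$ is block diagonal and has norm at most one. Hence $\nabla^2V\succeq5I$.

\subsection{Sublinear-time sampling of the remainder}

\begin{proposition}\label{prop:fast}
For every $u$, the measure $\nu_u$ satisfies approximate tensorization with constant $2$. Moreover $\Cov_{\nu_u}(\sigma)\preceq2I$, and $\log\E_{\nu_u}e^{\ip w{\sigma-\E\sigma}}\le|w|^2$ for all $w$. For any constant $C'$, a sample within total variation distance $(\eps/n)^{C'}$ of $\nu_u$ can be drawn in expected time $O(n\ell)$.
\end{proposition}

\begin{proof}
For $f>0$ let $F(\varphi)=\E[f\mid\varphi]$. The vector $\nabla F/F$ is the change in the mean of $\sigma$ when the product measure is reweighted by $f$. Pinsker's inequality at each site, and superadditivity of relative entropy with respect to a product measure, give $|\nabla F|^2/F\le2\Ent(f\mid\varphi)$. By \eqref{eq:BE},
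\[
\Ent f=\E\Ent(f\mid\varphi)+\Ent F\le\tfrac65\,\E\Ent(f\mid\varphi)\le\tfrac65\sum_x\E\Ent(f\mid\varphi,\sigma_{-x})\le\tfrac65\sum_x\E\Ent(f\mid\sigma_{-x}).
\]
The law of total variance and \eqref{eq:BE} give $\Cov(\sigma)\preceq\frac65I$. This holds for every external field, so integrating twice bounds the Laplace transform.

Start Glauber dynamics from the product measure with field $g$. Its relative entropy with respect to $\nu_u$ is $O(n)$, so $O(n\ell)$ steps suffice. It remains to implement a step. At site $x$, spin $a$ has conditional weight $k(a)e^{j(a)}$, where $j(a)=\sum_yJ_{xy}(a,\sigma_y)$. The factor $k(a)$ comes from $\ip h\sigma+\ip uT-\frac12\ip T{BT}$, and takes constant time to compute if we maintain $T$. One query gives a variable $X\in[-\beta,\beta]$ with mean $j(a)$, namely the entry $(a,\sigma_y)$ of the returned table, or zero if nothing is returned.

Propose $a$ with probability proportional to $k(a)$. Make a $\mathrm{Poisson}(2\beta)$ number of queries, each of which rejects the proposal with probability $(\beta-X)/(2\beta)$. The proposal survives with probability $e^{j(a)-\beta}\ge e^{-2\beta}$. Repeating until one survives gives an exact update in constant expected time.
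\end{proof}

Our algorithms draw $(n/\eps)^{O(1)}$ samples in total. By coupling, we may therefore treat them as exact.

\subsection{Smoothness of the free energy}

\begin{proposition}\label{prop:smooth}
For every integer $p\ge1$ there are $\eta_p,C_p>0$ such that, if $\eta\le\eta_p$, then
\[
|\partial^\alpha t(u)|\le C_p\,n^{(1-|\alpha|)/2}\qquad\text{for all }u\in\R^r\text{ and }|\alpha|\le p .
\]
\end{proposition}

\begin{proof}
For $w=(w_x)_x\in(\R^q)^n$ let $\|w\|_s=(n^{-1}\sum_x|w_x|^s)^{1/s}$. We first find norms in which $A$ is a contraction. Write $R=R_1+R_2$ with $R_2=J-D$.

The entries of $R_1$ are $O(1/n)$, so $\|R_1w\|_s\le C\|w\|_2$ for every $s$. Also $\|R_1\|\le1/20+\eta\le3/40$. For a large constant $C_1$, define
\[
N_s(w)=\|w\|_s+C_1\|w\|_2 .
\]
Then $N_s(R_1w)\le(C+3C_1/40)\|w\|_2\le N_s(w)/10$.

The matrix $R_2$ has bounded absolute row sums and norm at most $\eta$. By Riesz--Thorin interpolation, $\|R_2w\|_s\le C\eta^{2/s}\|w\|_s$ for $s\ge2$. So if $\eta_p$ is small enough,
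\begin{equation}\label{eq:contract}
N_s(Aw)\le\tfrac3{10}N_s(w)\qquad(2\le s\le2p).
\end{equation}
In this range $N_s$ is equivalent to $\|\cdot\|_s$. The Jacobian of $\sm$ does not increase $N_s$.

Put $y=u/\sqrt n$, so that $g=h+\sum_iy_iv_i$. Consider the Langevin diffusion for \eqref{eq:V},
\[
d\varphi_\tau=\big(-\varphi_\tau+A\sm(\varphi_\tau+g)\big)\,d\tau+\sqrt{2A}\,dW_\tau,\qquad\varphi_0=0,
\]
driven by the same Brownian motion for all $y$. Its paths depend smoothly on $y$. We claim that, uniformly in $\tau$, $y$ and the Brownian path,
\begin{equation}\label{eq:derivs}
\|\partial_y^\alpha(\varphi_\tau+g)\|_{2p/j}\le C\qquad\text{whenever }1\le j=|\alpha|\le p .
\end{equation}

We use induction on $j$. The vector $w_\tau=\partial_y^\alpha\varphi_\tau$ solves
\[
\dot w_\tau=-w_\tau+A\big(\sm'(\varphi_\tau+g)\,w_\tau+F_\tau\big),\qquad w_0=0 .
\]
For $j=1$, the term $F_\tau$ is $\sm'(\varphi_\tau+g)v_i$ for some $i$, and has bounded entries. For $j\ge2$, it is a sum of boundedly many sitewise products. Each product consists of a derivative of softmax, which is bounded, and lower derivatives of $\varphi_\tau+g$ whose orders add up to $j$. H\"older's inequality and the induction hypothesis give $N_{2p/j}(F_\tau)\le C$. By \eqref{eq:contract},
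\[
N_{2p/j}(w_\tau)\le\tfrac3{10}\int_0^\tau e^{-(\tau-\tau')}\big(N_{2p/j}(w_{\tau'})+C\big)\,d\tau',
\]
and \eqref{eq:derivs} follows.

A further application of H\"older's inequality shows that the $y$-derivatives of $\E\ip{v_i}{\sm(\varphi_\tau+g)}$ of order at most $p$ are $O(n)$. As $\tau\to\infty$, the law of $\varphi_\tau$ tends to the density proportional to $e^{-V}$. So these functions converge pointwise to the smooth function $\sqrt n\,t_i(\sqrt n\,y)$. The derivative bounds pass to the limit through finite differences, and rescaling gives the statement.
\end{proof}

\section{The free energy landscape}\label{sec:landscape}

\subsection{From the landscape to the Gibbs measure}

Draw $\sigma\sim\mu$, and draw $u$ uniformly from the unit cube centered at $BT(\sigma)$. The joint density is
\[
\pi(u,\sigma)=\mu(\sigma)\,\one\big[\,|u-BT|_\infty\le\tfrac12\,\big].
\]
Define the \emph{landscape}
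\[
\Phi(u)=\Lambda(u)-\ip u{t(u)}+\tfrac12\ip{t(u)}{Bt(u)} .
\]
The next lemma says that $\pi$ is comparable to $e^{\Phi(u)}\nu_u(\sigma)$, restricted to approximate solutions of the equation $u=Bt(u)$.

\begin{lemma}\label{lem:landscape}
The following hold for every $\rho\ge1$.
\begin{enumerate}
\item[(a)] $\pi(|T-t(u)|>\rho)\le Ce^{-c\rho^2}$.
\item[(b)] If $\pi(u,\sigma)>0$ and $|T-t(u)|\le\rho$, then $|u-Bt(u)|\le C\rho$ and $Z_*\pi(u,\sigma)\le e^{\Phi(u)+C\rho^2}\nu_u(\sigma)$.
\item[(c)] If $|u-Bt(u)|\le\rho$, then $e^{\Phi(u)}\le e^{C\rho^2}Z_*\,\mu(|u-BT|\le C\rho)$. The integral of $e^\Phi$ over all such $u$ is at most $e^{C\rho^2}Z_*$.
\item[(d)] $\chi(\mu)\le C\big(1+\max_i\|T_i-\E_\mu T_i\|_{\psi_1}^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\bar T=T-t(u)$, the definitions give
\begin{equation}\label{eq:identity}
Z_*\mu(\sigma)=\nu_u(\sigma)\,e^{\Lambda(u)-\ip uT+\frac12\ip T{BT}}
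=\nu_u(\sigma)\,e^{\Phi(u)-\ip{u-Bt(u)}{\bar T}+\frac12\ip{\bar T}{B\bar T}} .
\end{equation}
Since $u-Bt(u)=(u-BT)+B\bar T$, this proves (b). For (c), sum \eqref{eq:identity} over the event $|\bar T|\le C$. By Proposition~\ref{prop:fast}, it has $\nu_u$-probability at least $1/2$. The integral bound follows from $\int\mu(|u-BT|\le C\rho)\,du\le(C\rho)^r$.

For (a) and (d), put $a=\|B\|+1$ and $Q=aI-B\succeq I$. Draw $\sigma\sim\mu$ and $z\sim N(T,I/a)$. Let $u_z$ minimize the strongly convex function $\Lambda(u)+\frac12\ip{az-u}{Q^{-1}(az-u)}$, so that $az=u_z+Qt(u_z)$. Then
\[
\mu(\sigma\mid z)\propto\nu_0(\sigma)e^{a\ip zT-\frac12\ip T{QT}}\propto\nu_{u_z}(\sigma)\,e^{-\frac12\ip{T-t(u_z)}{Q(T-t(u_z))}} .
\]
The last exponential is at most one. Its $\nu_{u_z}$-mean is at least $c$, by Jensen's inequality and the covariance bound. Thus $\mu(\cdot\mid z)\le C\nu_{u_z}$.

By Proposition~\ref{prop:fast}, $T-t(u_z)$ therefore has Gaussian tails on a constant scale. So does
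\[
u_z-BT=a(z-T)+Q(T-t(u_z)).
\]
The covariance bound also shows that $t(u)$ and $m(u):=\E_{\nu_u}\sigma$ are $C$-Lipschitz in $u$. Hence, whenever $|u-BT|_\infty\le1/2$,
\[
|T-t(u)|\le|T-t(u_z)|+C|u_z-BT|+C,
\]
which proves (a). For a unit vector $g$,
\[
|\ip g{\sigma-m(B\,\E_\mu T)}|\le|\ip g{\sigma-m(u_z)}|+C|u_z-BT|+C|T-\E_\mu T| .
\]
The first two terms on the right have bounded $\psi_1$ norm. Centering a variable increases its $\psi_1$ norm by at most a constant factor, and (d) follows.
\end{proof}

\subsection{Learning the landscape}

Fix an integer $p\ge\max\{4,\,4(r+2)/\gamma\}$, and assume $\eta\le\min\{\eta_0,\eta_p\}$. This choice is not circular, because $r$ depends only on $q$ and $\beta$. Let $\cU=[-C\sqrt n,C\sqrt n]^r$ contain all values of $u$ in the support of $\pi$. Divide $\cU$ into $H^r$ equal cubes, where
\[
H=\lceil(n/\eps)^{2/p}\rceil,\qquad\text{so that}\qquad H^{r+2}\le C(n/\eps)^{\gamma/2}.
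\]

\begin{lemma}\label{lem:learn}
Let $\eps^2n^{-3/2}\le\zeta\le1$. In expected time $O(H^r\zeta^{-2}n\ell^2)$ one can compute continuous functions $\hat t$ and $\hat\Lambda$ on $\cU$, polynomial of bounded degree on each cube, such that with probability $1-(\eps/n)^{10}$:
\begin{enumerate}
\item $\hat t-t$ is bounded by $C\zeta$ and is $C\zeta H/\sqrt n$-Lipschitz;
\item $\xi:=\hat\Lambda-\Lambda$ vanishes at $0$ and is $C\zeta H$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
In each cube place an equally spaced grid with $p$ points per side, including the corners. At each grid point $u$, average $T$ over $C\ell/\zeta^2$ samples from $\nu_u$. By Proposition~\ref{prop:fast}, all these averages are within $\zeta$ of their means with the stated probability. Let $\hat t$ be their tensor-product Lagrange interpolant on each cube. Its restriction to a face depends only on the grid points of that face, so it is continuous.

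Rescale a cube to unit size. By Proposition~\ref{prop:smooth}, $t$ differs in $C^1$ norm from its Taylor polynomial of degree $p-1$ by at most $C\sqrt nH^{-p}\le C\zeta$. Interpolation reproduces that polynomial, and it is a fixed bounded linear map from grid values to $C^1$. So $\hat t-t$ has $C^1$ norm $O(\zeta)$ on the rescaled cube. This gives the first claim.

Now define
\[
\hat\Lambda(u)=\sum_{i=1}^r\int_0^{u_i}\hat t_i(u_1,\dots,u_{i-1},s,0,\dots,0)\,ds .
\]
The same formula with $t$ in place of $\hat t$ gives $\Lambda$. The intervals of integration have length $O(\sqrt n)$, so the second claim follows from the first.
\end{proof}

\section{Sampling at every temperature}\label{sec:sampling}

\subsection{Sampling from a semialgebraic set}

The sets in the next lemma may be extremely thin, so rejection sampling from a box would be too slow.

\begin{lemma}\label{lem:semi}
Let $S\subseteq[0,1]^r$ be semialgebraic of bounded complexity, and let $m\ge1$ be an integer. There is a procedure, running in time $O(m)$, that either fails or returns a point $u\in S$ together with $f(u)$, where $f$ is the sub-probability density of the returned point. It satisfies
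\[
f(u)\ge\frac{c}{m^r\vol(S)}\quad\text{whenever }f(u)>0,\qquad\vol\{u\in S:f(u)=0\}\le Cm^r2^{-m}.
\]
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Each fiber of $S$ in the last coordinate is a union of boundedly many intervals. For $1\le j\le m$, let $S_j\subseteq[0,1]^{r-1}$ consist of the points for which the longest interval in the fiber has length in $(2^{-j},2^{1-j}]$. These sets are disjoint and semialgebraic of bounded complexity. They satisfy $2^{-j}\vol(S_j)\le\vol(S)$.

Choose $j$ uniformly. Draw $w\in S_j$ recursively, with density $f_j$, and choose the last coordinate uniformly from the fiber over $w$. The resulting density is $f_j(w)/m$ divided by the length of the fiber. That length is at most $C2^{-j}$. So a positive value of $f$ is at least $cm^{-r}/(2^{-j}\vol S_j)\ge cm^{-r}/\vol S$.

A point of $S$ is missed only if its fiber has length at most $C2^{-m}$, or if its base point is missed in one of the $m$ recursive calls. This gives the second bound.
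\end{proof}

\subsection{The algorithm}

For Theorem~\ref{thm:main} the reader should take $d(u,u')=|u-u'|$. With Theorem~\ref{thm:ferro} in mind, we allow $d$ to be any pseudometric on $\cU$ such that $d(u,u')\le C|u-u'|$ and $d^2$ is a polynomial of bounded degree. We require that the estimates of Lemma~\ref{lem:learn} can be produced with $\xi$ being $C\zeta H$-Lipschitz for $d$.

Choose $\rho=C\sqrt{\log(1/\eps)}$ so that, by Lemma~\ref{lem:landscape}(a), the set
\[
\cG=\{(u,\sigma):|u-BT|_\infty\le\tfrac12,\ |T-t(u)|\le\rho\}
\]
has $\pi(\cG)\ge1-\eps$. Note that $e^{C\rho^2}=\eps^{-O(1)}$. The large constants $C_2,C_3,C_4$ below are chosen in that order.

\paragraph{Learning.} For $\lambda=1,\frac12,\frac14,\dots$, do the following.
\begin{enumerate}
\item Put $\theta=\lambda\eps/\ell$. Apply Lemma~\ref{lem:learn} with $\zeta=\theta/(CH)$, so that $|\hat t-t|\le1$ and $\xi$ is $\theta$-Lipschitz for $d$.
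\item Define $\hat\Phi$ by the formula for $\Phi$, with $\hat\Lambda,\hat t$ in place of $\Lambda,t$. Find a maximizer $u^*$ of $\hat\Phi$ on the compact set
\[
\hat U=\{u\in\cU:|u-B\hat t(u)|\le C_2\rho\}.
\]
\item Stop if
\begin{equation}\label{eq:test}
\hat\Phi(u)+\lambda\,d(u,u^*)\le\hat\Phi(u^*)+C_3\ell\qquad\text{for all }u\in\hat U .
\end{equation}
\end{enumerate}
Steps 2 and 3 take constant time per cube. The algorithm gives up if $\hat U$ is empty or if $\lambda$ falls below $c/\sqrt n$ for a small constant $c$. In particular, $\zeta$ always lies in the range allowed by Lemma~\ref{lem:learn}.

\paragraph{Sampling.} Let
\[
W=\{u\in\hat U:\ d(u,u^*)\le C_4\ell/\lambda,\ \ \hat\Phi(u)\ge\hat\Phi(u^*)-C_4\ell\}.
\]
Partition $W$ into $O(H^r\ell)$ pieces, according to the cube containing $u$ and the integer part of $\hat\Phi(u)$. A \emph{trial} picks a piece uniformly and draws $u$ from it by Lemma~\ref{lem:semi}, rescaled to $\cU$, with $m=\lceil C\ell\rceil$. Let $f$ be the overall density of $u$. The trial then draws $\sigma\sim\nu_u$ and receives the weight
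\[
w(u,\sigma)=\frac{e^{\hat\Lambda(u)-\ip uT+\frac12\ip T{BT}}}{f(u)}\ \one\big[\,|u-BT|_\infty\le\tfrac12,\ |T-\hat t(u)|\le\rho+1\,\big].
\]
A failed trial has weight zero. Run $N=\lceil\eps^{-C}H^r\ell^C\rceil$ independent trials, choose one with probability proportional to its weight, and output its $\sigma$.

\begin{proposition}\label{prop:algorithm}
The output is within total variation distance $O(\eps)$ of $\mu$. Suppose that $\chi_d\ge1$ and that, under $\mu$, we have $\|d(BT,\bar u)\|_{\psi_1}^2\le\chi_d$ for some $\bar u\in\cU$. Then the expected running time is at most $C\eps^{-C}n^{1+\gamma}\chi_d$.
\end{proposition}

\begin{proof}
We may assume $\chi_d\le Cn$. We also assume that the conclusions of Lemmas~\ref{lem:split} and~\ref{lem:learn} hold every time they are used. The contrary event has probability $O(\ell(\eps/n)^{10})$. Because of the cutoff on $\lambda$, it contributes negligibly to both the error and the expected time.

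By Lemma~\ref{lem:landscape}(b), we can choose $C_2$ so that $u\in\hat U$ whenever $(u,\sigma)\in\cG$. On $\hat U$ we have $|u-Bt(u)|\le C\rho$. Replacing $t$ by $\hat t$ in $\Phi$ therefore costs $O(\rho)$, and
\begin{equation}\label{eq:hat}
\hat\Phi=\Phi+\xi+O(\rho),\qquad\Phi\le\log Z_*+C\rho^2\qquad\text{on }\hat U .
\end{equation}
The second bound is Lemma~\ref{lem:landscape}(c).

\emph{The test passes once $\lambda\le1/(2\sqrt{\chi_d})$.}
By Lemma~\ref{lem:landscape}(c) and Markov's inequality,
\begin{equation}\label{eq:decay}
\Phi(u)\le\log Z_*+C\rho^2-d(u,\bar u)/\sqrt{\chi_d}\qquad(u\in\hat U).
\end{equation}
Since $\pi(\cG)\ge1/2$ and $\vol\cU\le Cn^{r/2}$, Lemma~\ref{lem:landscape}(b) gives a point $u_0\in\hat U$ with $\Phi(u_0)\ge\log Z_*-C\ell$. By \eqref{eq:decay}, $d(u_0,\bar u)\le C\ell\sqrt{\chi_d}$.

Put $\Psi=\hat\Phi-\xi(\bar u)-\log Z_*$. As $\theta\le\lambda\le1/(2\sqrt{\chi_d})$, we obtain from \eqref{eq:hat} and \eqref{eq:decay} that
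\[
\Psi(u)\le C\ell-\lambda\,d(u,\bar u)\quad\text{on }\hat U,\qquad\Psi(u^*)\ge\Psi(u_0)\ge-C\ell .
\]
It follows that $\lambda\,d(u^*,\bar u)\le C\ell$. The triangle inequality now gives \eqref{eq:test}, with a constant $C_3$ that does not depend on $\chi_d$.

Thus the last round has $\zeta\ge c\eps/(H\ell\sqrt{\chi_d})$. The costs of the rounds grow geometrically, so learning takes expected time $O(H^{r+2}\ell^4\eps^{-2}n\chi_d)$. Sampling takes expected time $O(Nn\ell)$. Both are within the claimed bound.

\emph{Whenever the test passes, $W$ carries almost all the mass.}
By \eqref{eq:test}, \eqref{eq:hat} and $\theta\le\lambda/2$,
\[
\Phi(u)\le\log Z_*+C\ell-\lambda\,d(u,u^*)/2\qquad(u\in\hat U).
\]
On the ball $d(u,u^*)\le C_4\ell/\lambda$ we have
\begin{equation}\label{eq:flat}
|\xi(u)-\xi(u^*)|\le C_4\eps .
\end{equation}
Let $u\in\hat U\setminus W$. If $u$ is outside this ball, use the first of these two bounds. If it is inside, use \eqref{eq:hat} and \eqref{eq:flat}. In either case $\Phi(u)\le\log Z_*-(C_4/2-C)\ell$. For large $C_4$, Lemma~\ref{lem:landscape}(b) then gives $\pi(\cG\cap\{u\notin W\})\le\eps$.

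The set $\{u\in W:f(u)=0\}$ has volume at most $(\eps/n)^{C'}$, where $C'$ can be made large through the choice of $m$. By Lemma~\ref{lem:landscape}(b) and \eqref{eq:hat}, it also accounts for at most $\eps$ of the mass of $\cG$. Therefore $\pi(\cG\cap\{f(u)>0\})\ge1-3\eps$.

\emph{The weights are nearly correct and are bounded.}
Let $\cG'$ be the set where $f(u)>0$ and the indicator in $w$ equals one. It contains $\cG\cap\{f(u)>0\}$. By \eqref{eq:identity},
\[
f(u)\,\nu_u(\sigma)\,w(u,\sigma)=Z_*\,e^{\xi(u)}\,\pi(u,\sigma)\,\one_{\cG'}(u,\sigma).
\]
By \eqref{eq:flat}, this measure, once normalized, is within total variation distance $O(\eps)$ of $\pi$. Also
\begin{equation}\label{eq:meanw}
\E w=(1+O(\eps))\,Z_*e^{\xi(u^*)} .
\end{equation}

On each piece of $W$ the function $\hat\Phi$ varies by at most one. So wherever $f(u)>0$, Lemma~\ref{lem:semi} gives $e^{\hat\Phi(u)}/f(u)\le H^r\ell^C\int_We^{\hat\Phi}$. Using Lemma~\ref{lem:landscape}(b) and (c), together with \eqref{eq:hat} and \eqref{eq:flat}, we obtain
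\[
w(u,\sigma)\le e^{C\rho^2}\frac{e^{\hat\Phi(u)}}{f(u)}\le e^{C\rho^2}H^r\ell^C\,Z_*e^{\xi(u^*)}\le\eps^{-C}H^r\ell^C\,\E w .
\]
By Lemma~\ref{lem:sir}, the chosen trial is within total variation distance $O(\eps)$ of $\pi$. The $\sigma$-marginal of $\pi$ is $\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $d(u,u')=|u-u'|$ and $\bar u=B\,\E_\mu T$. The vectors $v_i/\sqrt n$ have bounded norm, so we may take $\chi_d=C\chi(\mu)$. Proposition~\ref{prop:algorithm} gives the sampling statement.

For counting, put $Z(s)=\sum_\sigma\exp(\frac s2\ip\sigma{R\sigma}+\ip h\sigma)$. The partition function of $\mu$ is $Z_*Z(1)$, and $Z(0)$ is an explicit product.

To estimate $Z_*$, run one learning round with $\lambda=c/\sqrt n$. The test passes because $\chi_d\le Cn$. Since $\xi(0)=0$, we have $|\xi(u^*)|=O(\eps)$. By \eqref{eq:meanw} and the bound on $w$, the average weight of the trials is $(1+O(\eps))Z_*$ with probability at least $0.9$.

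Next, $\log(Z(1)/Z(0))=\int_0^1e(s)\,ds$, where $e(s)$ is the mean of $\frac12\ip\sigma{R\sigma}$ in the model with interaction $sR$. The function $e$ is nondecreasing and is $O(n)$. Proposition~\ref{prop:fast} applies to each of these models. Since $R$ has bounded absolute row sums, tensorization of variance shows that $\ip\sigma{R\sigma}$ has variance $O(n)$. Given $\sigma$, one query per site gives an unbiased estimate of $\ip\sigma{R\sigma}$, again with variance $O(n)$.

Divide $[0,1]$ into $K=\lceil n/\eps^2\rceil$ equal intervals. Form one such estimate at a uniform point of each interval, and average. The result is unbiased for the integral and has variance $O(n/K+n^2/K^2)=O(\eps^2)$. Its expected cost is $O(n^2\ell/\eps^2)$. \qed

\section{Sublinear-time sampling beyond uniqueness}\label{sec:apps}

\subsection{Random external fields}

\begin{proof}[Proof of Corollary~\ref{cor:smoothed}]
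Fix a splitting \eqref{eq:split} that does not depend on the field. In the second case, take $v_i=\one\otimes w_i$ for an orthonormal eigenbasis $(w_i)$ of $M$, and let $B$ hold the eigenvalues.

Fix $i$ with $v_i\ne0$. In both cases the perturbed field can be written as $h'+a\,v_i/\sqrt n$, where $a\sim N(0,s^2)$ is independent of $h'$. We have $s\ge c\kappa$ in the first case and $s=\kappa\sqrt n$ in the second.

Condition on $h'$, and let $F(a)$ be the logarithm of the partition function. It is convex and satisfies $|F'|\le C\sqrt n$. The density of $a$ is at most $1/s$, so $\E F''(a+x)\le C\sqrt n/s$ for every $x$. Hence the second difference $X_\theta=F(a+\theta)+F(a-\theta)-2F(a)$ has mean at most $C\theta^2\sqrt n/s$. On the other hand,
\[
X_\theta=\log\E_\mu e^{\theta(T_i-\E_\mu T_i)}+\log\E_\mu e^{-\theta(T_i-\E_\mu T_i)},
\]
and both terms are nonnegative. So $X_\theta\le1$ implies $\|T_i-\E_\mu T_i\|_{\psi_1}\le C/\theta$.

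Take $\theta^2=c\delta s/\sqrt n$, and apply Markov's inequality and a union bound over $i$. By Lemma~\ref{lem:landscape}(d), with probability $1-\delta$ we have $\chi\le C\sqrt n/(\kappa\delta)$ in the first case and $\chi\le C/(\kappa\delta)$ in the second. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{The ferromagnetic Ising model}

\begin{proof}[Proof of Theorem~\ref{thm:ferro}]
Use the splitting with $r=1$, $T=\sum_xs_x/\sqrt n$ and $B=b$. The remainder has norm $O(\lambda)$, where $\lambda$ now denotes the expansion parameter.

By spin-flip symmetry, $t$ is odd. Replace $\hat t$ by its odd part, which preserves the bounds of Lemma~\ref{lem:learn}. Then $\xi$ is even and $|\xi'(u)|\le C\zeta H|u|/\sqrt n$. Hence $\xi$ is $C\zeta H$-Lipschitz for
\[
d(u,u')=|u^2-u'^2|/\sqrt n .
\]
By Proposition~\ref{prop:algorithm}, it suffices to show that we may take $\chi_d=O(\log n)$.

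Let $L(y)=\Lambda(\sqrt n\,y)/n$. Since $|\ip\sigma{R\sigma}|\le C\lambda n$, the even function $L-\log\cosh$ is $O(\lambda)$ on $\R$. Its fifth derivative is bounded, by Proposition~\ref{prop:smooth}. The Landau--Kolmogorov inequality $\|F^{(4)}\|_\infty\le C\|F\|_\infty^{1/5}\|F^{(5)}\|_\infty^{4/5}$ shows that its fourth derivative is $O(\lambda^{1/5})$. So its third derivative at $y$ is $O(\lambda^{1/5}|y|)$. We have $(\log\cosh)'''=-2\tanh/\cosh^2$. For small $\lambda$ it follows that
\[
L'''(y)\le-cy\qquad(0\le y\le\beta+1).
\]

Let $X$ be an independent standard Gaussian. The variable $Y=(bT+\sqrt bX)/\sqrt n$ has density proportional to $e^{nG(y)}$, where $G(y)=L(y)-y^2/(2b)$. As a function of $y^2$, the second derivative of $G$ is
\[
\frac{yG''(y)-G'(y)}{4y^3}=\frac1{4y^3}\int_0^yxL'''(x)\,dx\le-c\qquad(0<y\le\beta+1).
\]
Let $y_*$ maximize $G$ on $[0,\beta+1]$. Then $G(y)\le G(y_*)-c(y^2-y_*^2)^2$ for $|y|\le\beta+1$. Since $G$ is $C$-Lipschitz on this interval, $\int e^{nG}\ge e^{nG(y_*)}/(Cn)$. Also $|Y|>\beta+1$ has probability at most $2e^{-cn}$.

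Put $\bar u=\sqrt n\,y_*$, taking $\cU$ large enough to contain it. When $|Y|\le\beta+1$,
\[
d(bT,\bar u)\le\sqrt n\,|Y^2-y_*^2|+C|X| .
\]
In all cases $d(bT,\bar u)\le C\sqrt n$. Together these bounds give $\mu(d(bT,\bar u)>x)\le Cne^{-cx^2}$ for every $x>0$. Thus $\chi_d=O(\log n)$ is admissible.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Both proofs use the classical two-point method. Suppose that under two hypotheses the answer to each query, given the past, has relative entropy at most $I$. By the chain rule, the relative entropy between the two outputs of an algorithm is at most $I$ times its expected number of queries under the first hypothesis. By Pinsker's inequality, outputs at constant total variation distance require $\Omega(1/I)$ queries.

\subsection{Optimality on every instance}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Writing the output takes time $n$. So we may assume that $\chi=\chi(\mu)$, and hence $n$, exceeds a large constant. Fix a splitting \eqref{eq:split}, and put $\theta=C_*/\sqrt\chi\le1$ for a large constant $C_*$.

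We claim that one of the $2r$ measures proportional to $e^{\pm\theta T_i}\mu$ is at total variation distance more than $1/10$ from $\mu$. Suppose not, and let $m_i$ be a median of $T_i$ under $\mu$. After tilting by $e^{\theta T_i}$, the event $T_i\le m_i$ has probability at least $2/5$. That probability is also at most $1/\E_\mu e^{\theta(T_i-m_i)}$. Together with the opposite tilt, this gives $\E_\mu e^{\theta|T_i-m_i|}\le5$. Lemma~\ref{lem:landscape}(d) now yields $\chi\le C(1+\chi/C_*^2)$, which is false when $C_*$ and $\chi$ are large.

Let $\mu'\propto e^{\ip g\sigma}\mu$ be such a measure, with $g=\pm\theta v_i/\sqrt n$. We hide $g$ in the interactions by setting
\[
J'_{xy}(a,a')=J_{xy}(a,a')+P_{xy}\big(g_x(a)+g_y(a')\big).
\]
Since $P$ is symmetric and stochastic, the Gibbs measure of $(J',h)$ is exactly $\mu'$. The entries of $g$ are $O(\theta/\sqrt n)$, so $\|J'-J\|=O(n^{-1/2})$. Thus $J'$ is $(\beta,\eta)$-mean-field and has a coin oracle with the same $P$.

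The coins of the two oracles have probabilities bounded away from $0$ and $1$, and these differ by $O(\theta/\sqrt n)$. Each query therefore has relative entropy $O(\theta^2/n)$. The two outputs are at distance at least $1/10-2/40$. So the algorithm makes $\Omega(n/\theta^2)=\Omega(n\chi)$ queries on $\mu$ in expectation.
\end{proof}

\subsection{Reading the graph is necessary beyond uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $a>0$ be a small constant depending on $b$. Put $d=\lfloor a\Delta\rfloor$ and $k=\Delta-d$. Fix a $d$-regular bipartite graph $F\subseteq[k]\times[k]$.

\emph{The gadget.} Take four copies $A_1,A_2,B_1,B_2$ of $[k]$. Join $A_1$ completely to $A_2$, and $B_1$ completely to $B_2$. For each $(i,j)\in F$ there is a bit $z_{ij}\in\{\pm1\}$. If $z_{ij}=1$, add the edges $A_1(i)B_2(j)$ and $A_2(i)B_1(j)$. Otherwise add $A_1(i)B_1(j)$ and $A_2(i)B_2(j)$. The graph is $\Delta$-regular, and its arrays can be ordered so that each entry depends on at most one bit.

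Let $x_i=(s_{A_1(i)}-s_{A_2(i)})/2$ and $y_j=(s_{B_1(j)}-s_{B_2(j)})/2$. The two edges for $(i,j)$ contribute
\[
\tfrac12(s_{A_1(i)}+s_{A_2(i)})(s_{B_1(j)}+s_{B_2(j)})-2z_{ij}x_iy_j
\]
to the sum of spin products over edges. So the Gibbs measure is proportional to
\[
\nu(s)\exp\Big(\frac{2b}\Delta\sum_{(i,j)\in F}z_{ij}x_iy_j\Big),
\]
for a probability measure $\nu$ that does not depend on $z$. Put $Y=\sum_Fx_iy_j$. Exchanging $B_1$ and $B_2$ preserves $\nu$ and negates $Y$.

\emph{Two phases.} We claim that $\nu(Y\ge c_0kd)\ge1/3$ for some $c_0=c_0(b)>0$. First consider the two complete bipartite graphs alone. Put $b'=bk/\Delta$, which is at least $(1+b)/2$ for small $a$. Up to normalization and polynomial factors, the average spins $(m_1,m_2)$ on the two sides of one of these graphs have weight
\[
\exp\big(k[-b'm_1m_2+\mathsf h(m_1)+\mathsf h(m_2)]\big),
\]
where $\mathsf h(m)$ is the entropy of a spin with mean $m$. We have $-m_1m_2\le(m_1^2+m_2^2)/2$, with equality only if $m_2=-m_1$. So the exponent is maximized exactly at $\pm(m_*,-m_*)$, where $m_*>0$ solves $m_*=\tanh(b'm_*)$.

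Given the four averages, the four sets carry independent uniformly permuted spins. The conditional mean of $Y$ is $kd$ times the product of the averages of $x$ and $y$. A transposition changes $Y$ by at most $2d$. By the bounded differences inequality for permutations, $|Y|\ge c_0kd$ except with probability $e^{-c_1k}$. Here $c_0,c_1>0$ depend only on $b$, once $\Delta$ is large.

The remaining terms in the exponent of $\nu$ total at most $2bak$ in absolute value. They change probabilities by a factor of at most $e^{4bak}$. Choosing $a<c_1/(8b)$ and using the symmetry proves the claim.

\emph{The phase reveals a hidden bias.} Let $\omega$ be a uniform sign. Given $\omega$, let the bits be independent with mean $\omega\delta$, where $\delta=C_*/\Delta$. Suppose $\omega=1$. The Gibbs measure is then proportional to $\nu\,e^{2b\delta Y/\Delta+X}$, where
\[
X=\frac{2b}\Delta\sum_F(z_{ij}-\delta)x_iy_j .
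\]
For each fixed $s$, Hoeffding's lemma gives $\E_ze^X\le e^{2b^2}$. So the expected weight of $\{Y\le0\}$ is at most $e^{2b^2}$. By Jensen's inequality, the weight of $\{Y\ge c_0kd\}$ is at least
\[
\tfrac13\exp\big(2bc_0C_*kd/\Delta^2+\bar X\big),\qquad\bar X=\E_\nu[X\mid Y\ge c_0kd].
\]
As a function of $z$, the variable $\bar X$ has mean zero and variance at most $4b^2$. Also $kd/\Delta^2$ is bounded below. For large $C_*$, Markov's and Chebyshev's inequalities show that a Gibbs sample has $Y>0$ with overall probability at least $0.95$. The case $\omega=-1$ is symmetric.

Finally, take $\lfloor n/(4k)\rfloor$ independent gadgets and pad with isolated vertices. For each gadget, the sign of $Y$ in the algorithm's output equals that gadget's $\omega$ with probability at least $0.85$. Reading a new bit of that gadget has relative entropy $O(\delta^2)$ between the two values of $\omega$, and all other reads have none. So the algorithm reads $\Omega(\Delta^2)$ entries of every gadget in expectation. Summing over the gadgets gives $\Omega(n\Delta)$.
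\end{proof}

\appendix

\section{Deferred proof from Section~\ref{sec:split}}\label{sec:appendix}

We use two published results. The first is the matrix Bernstein inequality \cite{Tropp}. Let $X_i$ be independent centered $N\times N$ matrices with $\|X_i\|\le L$, and suppose that $\|\sum\E X_iX_i^\top\|$ and $\|\sum\E X_i^\top X_i\|$ are at most $v$. Then
\[
\Pr\Big[\big\|\textstyle\sum_iX_i\big\|\ge x\Big]\le2N\exp\Big(-\frac{x^2/2}{v+Lx/3}\Big).
\]

The second is randomized subspace iteration \cite[Sections 9--10]{HMT}. Let $X$ be an $N\times N$ matrix with singular values $s_1\ge s_2\ge\cdots$, and let $k$ be a constant. Using $O(\log(N/\delta))$ products of $X$ or $X^\top$ with vectors, and $O(N\log(N/\delta))$ further operations, one obtains an orthonormal basis of a subspace of dimension $O(k)$. With probability $1-\delta$, the projection $\Pi$ onto this subspace satisfies $\|(I-\Pi)X\|\le2s_{k+1}$.

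\begin{proof}[Proof of Lemma~\ref{lem:split}]
Query each site $K=C\ell$ times. For each query at $x$ that returns $y$, add the table divided by $K$ to block $(x,y)$. The resulting matrix has mean $J$. Each summand has norm at most $q\beta/K$. Both variance parameters are at most $(q\beta)^2/K$, because the rows and columns of $P$ sum to at most one. So the symmetrized matrix $\hat J$ has $O(n\ell)$ nonzero entries, and $\|\hat J-J\|\le\eta_0$ with the required probability.

The Frobenius norm of $D$ is at most $q\beta$. For $k=\lceil(q\beta/\eta_0)^2\rceil$, we therefore have $s_{k+1}(\hat J)\le3\eta_0$. Subspace iteration gives a matrix $L=\Pi\hat J\Pi$ of bounded rank with $\|L-\hat J\|\le12\eta_0$. Hence $\|L-D\|\le14\eta_0$.

Diagonalize $L$, and keep the eigenpairs $(\lambda_i,\psi_i)$ with $|\lambda_i|\ge1/40$ and $|\psi_i|=1$. If $14\eta_0\le1/80$, Weyl's inequality shows that there are at most $r=\lceil(80q\beta)^2\rceil$ of them. Each $\psi_i$ is within Euclidean distance $560\eta_0$ of $D\psi_i/\lambda_i$. The entries of the latter vector are at most $40\beta\sqrt{q/n}$ in absolute value.

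Let $v_i$ be $\sqrt n\,\psi_i$ with its entries truncated to $[-40\beta\sqrt q,\,40\beta\sqrt q]$. Truncation gives the nearest point of that cube, so $|v_i/\sqrt n-\psi_i|\le560\eta_0$. Put $B_{ii}=\lambda_i$, and pad with zeros if fewer than $r$ pairs were kept. Then $\|B\|\le q\beta+1$, and
\[
\|R\|\le\tfrac1{40}+O\big(r(q\beta+1)\eta_0\big)
\]
with an absolute implied constant. Since $r$ does not depend on $\eta_0$, this is at most $1/20$ when $\eta_0$ is small.
\end{proof}

\end{document}
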